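# Tight Limits on Emergent Alignment via Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

Competing misaligned AI agents serve a user as well as an aligned agent would, provided that her utility lies in the convex hull of theirs and that they are able to tell her the best action (Collina et al., 2025). How much of this survives if they can tell her the value of each action only to within $\eta$? We answer this question for one round of bounded communication and a user who acts on her estimated utilities.

We prove three main results. (1) There is an exactly aligned market with two agents in which every decision rule, on some prior, loses $\Omega(\min\{1,\sqrt{\eta\log|\mathcal A|}\})$ in *every* equilibrium, where $\mathcal A$ is the action set. Quantal response is therefore minimax optimal. (2) For almost every exactly aligned market with no dominant action, the optimal worst-case loss is $\Theta(\eta^{2/3})$ if there are at most $|\mathcal A|+1$ states, and $\Theta(\eta^{1/2})$ otherwise. (3) In those same markets, exact best response can lose a constant however small $\eta$ is. The lower bounds hold at every message length, on priors for which an aligned agent would need only one bit.

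## 1 Introduction

Can a market of misaligned AI models substitute for one aligned model? Collina, Goel, Roth, Ryu and Shi (2025), henceforth CGRRS, show that it can. Their user, Alice, consults $k$ strategic agents, each named Bob, and a weighted average of the Bobs' utilities is close to hers. If one Bob is able to teach Alice her optimal action, she obtains nearly her first-best utility in every equilibrium.

When messages are bounded, exact learning is a strong requirement. CGRRS also treat the case in which one Bob can teach Alice the value of each action to within $\eta$. For this they have Alice replace best response with quantal response. With the best temperature, their analysis bounds her loss by $O(\sqrt{\eta\log|\mathcal A|})$, whereas a single aligned Bob would cost her at most $\eta$. This leaves open whether the smoothing is needed, and whether a better rule would remove the square root.

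We show that both are unavoidable. Consider a doctor who reads a short note from each of several models sponsored by drug companies. A model can use its note for a fact that occasionally matters a great deal to a patient. It can instead use it for facts that barely matter, but that tip close decisions towards its sponsor. Across the market these gains from steering cancel, so the convex hull condition does not see them. Each model nevertheless prefers to steer. The doctor can make steering less profitable by responding less sharply to small differences, but then she makes more mistakes. We determine the best possible compromise.

### 1.1 Our Model and Results

We use the one-round case of the CGRRS game, with $B$-bit messages. Alice sends no message of her own, as in their Appendix B. She commits to an arbitrary rule that maps her vector of expected utilities to a distribution over actions. The rule may be tailored to everyone's utility functions and to $\eta$, but not to the prior.

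1. In Section 3 we revisit quantal response. When the Bobs' expected utilities are determined by Alice's, as with fixed sponsorship bonuses, we improve the rate from $\eta^{1/2}$ to $\eta^{2/3}$.

2. In Sections 4 and 5 we show that no rule improves on $\sqrt{\eta\log|\mathcal A|}$ in general. The bound applies to every coarse correlated equilibrium, so equilibrium selection does not help. It also applies when Alice opens by reporting her beliefs, as CGRRS's quantal responder does.

3. In Section 6 we show that the difficulty is not confined to a specially built market. We find the optimal exponent, $1/2$ or $2/3$, for almost every exactly aligned market, and show that exact best response loses a constant in these markets.

### 1.2 Related Work

**Bayesian Persuasion.** The commitment model is due to Kamenica and Gentzkow (2011). Competition is known to be capable of reducing information when the senders' signals are restricted. Gentzkow and Kamenica (2017) characterize the environments in which it cannot, and Ravindran and Cui (2020) give a zero-sum example in which it does. In our setting the only restriction is message length, the receiver may redesign her decision rule, and we obtain matching rates. Dughmi, Kempe and Qiang (2016) study bounded messages with one sender. The diversion of effort that we exploit resembles the influence activities of Milgrom and Roberts (1988).

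**AI Alignment.** The closest work is CGRRS, whose deviation argument underlies our upper bounds. Collina, Goel, Roth and Shi (2026) extend the model to many users and find uninformative equilibria when one policy must serve all of them. Our lower bounds need only one user. Yachbes and Tardos (2026) bound the utility of a receiver who faces a single misaligned sender.

**Smooth Selection.** McSherry and Talwar (2007) used the softmax to limit incentives to manipulate. Epasto, Mahdian, Mirrokni and Zampetakis (2020) proved that a selection rule on $d$ options with regret $\alpha$ has $(\ell_\infty,\ell_1)$-Lipschitz constant at least $\log_2 d/(4\alpha)$. Our Lemma 3 is a finite-scale version of their bound. Such a bound limits one proof technique. To limit Alice's actual utility, we must also show that the sensitivity is exploited in equilibrium, and that exploiting it displaces useful information.

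## 2 Preliminaries

This section defines markets, decision rules, and the loss that we study.

### 2.1 Markets and Decision Rules

A *market* consists of finite sets $\mathcal A$ and $\mathcal Y$ and utilities $u_A,U_1,\dots,U_k:\mathcal A\times\mathcal Y\to[0,1]$. It is *$\varepsilon$-aligned* if $|\sum_i w_iU_i+c-u_A|\le\varepsilon$ everywhere, for some probability vector $w$ and constant $c$. It is *exactly aligned* if this holds with $\varepsilon=0$.

We extend utilities bilinearly to $\mathbb R^{\mathcal A}\times\mathbb R^{\mathcal Y}$. At a posterior $p$, Alice's *belief vector* is $\mu(p)=(u_A(a,p))_{a\in\mathcal A}$, and we write $V(p)=\max_a\mu_a(p)$. The function $V$ is convex.

**Definition 1 (Decision Rule).** A decision rule is a Borel map $D:[0,1]^{\mathcal A}\to\Delta(\mathcal A)$. It gives the players the payoffs
$$f_A(p)=u_A(D(\mu(p)),p),\qquad f_i(p)=U_i(D(\mu(p)),p).$$
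Its *regret* is $\alpha=\sup_{p\in\Delta(\mathcal Y)}\big(V(p)-f_A(p)\big)$.

Best response has regret $0$. The $\lambda$-quantal response rule, $D(\mu)_a\propto e^{\lambda\mu_a}$, has regret at most $\log|\mathcal A|/\lambda$ (CGRRS, Lemma 1).

### 2.2 The Game

An *instance* is a message length $B$ together with a prior on $(x_A,x_B,y)$ in which $x_B$ takes finitely many values. Each Bob $i$ commits to a randomized map from $x_B$ to a message $m_i\in\{0,1\}^B$. The Bobs randomize independently. Alice sees their rules, their messages and $x_A$. She forms her posterior $p$ and plays $D(\mu(p))$.

Her *loss* is $OPT$ minus her expected utility, where $OPT$ is her optimal utility given $(x_A,x_B)$.

A *Nash equilibrium* is a profile of rules from which no Bob gains by deviating. A *coarse correlated equilibrium* (CCE) is a distribution over profiles such that no Bob gains by always using one fixed rule. Alice sees the realized profile. Pure and mixed Nash equilibria are CCEs.

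**Definition 2 (Learnability).** An instance is *$\eta$-learnable* if there is a rule $C^*$ for a single Bob such that, almost surely, Alice's belief vector given $x_A$ and his message is within $\eta$ in $\ell_\infty$ of her belief vector given $(x_A,x_B)$.

This is the accuracy condition in Proposition 2 of CGRRS. We write $\mathrm{Loss}(D,\eta)$ for the supremum of Alice's loss over $\eta$-learnable instances and their Nash equilibria.

In the *trivial instance* at $p$, the features are constant and $y\sim p$. Every profile is then an equilibrium with loss $V(p)-f_A(p)$. Hence
$$\mathrm{Loss}(D,\eta)\ge\alpha.\tag{1}$$

## 3 Quantal Response Does Better in Legible Markets

We begin with the guarantees that our lower bounds will match. Let $\mathcal S\subseteq\mathbb R^{\mathcal Y}$ be the span of the constant function and the functions $u_A(a,\cdot)$ for $a\in\mathcal A$.

**Definition 3 (Legible Market).** A market is *legible* if $U_i(a,\cdot)\in\mathcal S$ for all $i$ and $a$. There is then a constant $K$ such that $|U_i(a,p-p')|\le K\|\mu(p)-\mu(p')\|_\infty$ for all $i$, $a$ and all posteriors $p,p'$.

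For example, if $U_i(a,y)=u_A(a,y)+\mathrm{bonus}_i(a)$, the market is legible with $K=1$.

**Theorem 1.** *In an $\varepsilon$-aligned market with $\lambda$-quantal response, every CCE of an $\eta$-learnable instance has loss at most*
$$2\varepsilon+\eta+\frac{\log|\mathcal A|}{\lambda}+\Gamma,$$
*where $\Gamma=\lambda\eta$. In a legible market we may instead take $\Gamma=\lambda^2\eta^2+K\lambda\eta^2$.*

The first bound is essentially that of CGRRS. For $\varepsilon=0$, optimizing $\lambda$ gives $\eta+2\sqrt{\eta\log|\mathcal A|}$. In a fixed legible market with $\varepsilon=0$, the choice $\lambda=\eta^{-2/3}$ gives $O(\eta^{2/3})$.

*Proof.* Let Bob $i$ deviate to $C^*$ against arbitrary rules. Let $p^0$ be Alice's posterior given $x_A$ and his message, and let $p^1$ be her posterior given $x_A$ and all messages. Then $p^1-p^0$ has conditional mean zero given $p^0$. By the tower rule and Definition 2, the vector $\delta=\mu(p^1)-\mu(p^0)$ satisfies $\|\delta\|_\infty\le\eta$.

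Put $p^t=(1-t)p^0+tp^1$ and $q(t)=D(\mu(p^t))$. Let $\bar\delta$ and $\mathrm{Var}(\delta)\le\eta^2$ be the mean and variance of $\delta_a$ for $a\sim q(t)$. Then
$$q_a'=\lambda q_a(\delta_a-\bar\delta),\qquad q_a''=\lambda^2q_a\big((\delta_a-\bar\delta)^2-\mathrm{Var}(\delta)\big).$$
So $\|q'\|_1\le\lambda\eta$ and $\|q''\|_1\le2\lambda^2\eta^2$.

We claim that $\mathbb Ef_i(p^1)\ge\mathbb Ef_i(p^0)-\Gamma$. In general, this holds because $f_i(p^1)\ge U_i(q(0),p^1)-\lambda\eta$ and $\mathbb E\,U_i(q(0),p^1)=\mathbb Ef_i(p^0)$.

In a legible market, the second derivative of $t\mapsto f_i(p^t)$ is $U_i(q'',p^t)+2U_i(q',p^1-p^0)$, which has magnitude at most $2\lambda^2\eta^2+2K\lambda\eta^2$. Given $p^0$, the first derivative at $t=0$ is linear in $p^1-p^0$, so it has mean zero. Taylor's theorem gives the claim.

Thus in any CCE, Bob $i$ receives at least $\mathbb Ef_i(p^0)-\Gamma$. The law of $p^0$ does not depend on $i$. Averaging with the weights $w_i$ shows that Alice receives at least $\mathbb Ef_A(p^0)-\Gamma-2\varepsilon$. Finally,
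$$\mathbb Ef_A(p^0)\ge\mathbb EV(p^0)-\frac{\log|\mathcal A|}{\lambda}\ge OPT-\eta-\frac{\log|\mathcal A|}{\lambda}.\qquad\blacksquare$$

## 4 Steering Crowds Out Informing

All of our lower bounds use one construction, which we develop in three steps. We describe the instance (Section 4.1), show that a message used for steering has no room for anything else (Section 4.2), and analyze the equilibria (Section 4.3). Throughout, the market and $D$ are fixed.

### 4.1 The Construction

**Definition 4 (Questions and Levers).** A *question* is a random pair $(p,e)$ with $p\pm e\in\Delta(\mathcal Y)$. Its value to player $i\in\{A,1,\dots,k\}$ at confidence $\beta\in[0,1]$ is
$$g_i(\beta)=\tfrac12\mathbb E\big[f_i(p+\beta e)+f_i(p-\beta e)\big].$$

- It has *size* at most $\eta$ if $\|\mu(e)\|_\infty\le\eta$ always.
- Its *worth* is $\gamma=\mathbb E\big[\tfrac12V(p+e)+\tfrac12V(p-e)-V(p)\big]$.
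- It is *smooth* if $|g_i(\beta)-g_i(0)|\le\beta/2$ for all $i$ and $\beta$.
- It is a *$\kappa$-lever* for Bob $i$ if $g_i(1)-g_i(\beta)\ge\kappa(1-\beta)$ for all $\beta$.

Suppose $z\pm2d\in\Delta(\mathcal Y)$ and $\omega$ is uniform on $[-1,1]$. We call $(z+\omega d,\,d)$ the *uniform question* along $(z,d)$. It is smooth, because $\omega\pm\beta$ is at total variation distance $\beta/2$ from $\omega$.

Fix a question $Q_0$ of worth $\gamma$, questions $Q_1,\dots,Q_k$ of size at most $\eta$, a number $\rho\in(0,\tfrac12]$, and any $B\ge1$. We build an instance as follows.

1. The Bobs see independent uniform keys $s_0\in\{\pm1\}$ and $s_1,\dots,s_k\in\mathbb F_2^B$.
2. Alice sees an index $J$, which is $0$ with probability $\rho$ and otherwise uniform on $[k]$. She also sees a pair $(p,e)\sim Q_J$, a uniform sign $\sigma$, and a uniform nonzero $r\in\mathbb F_2^B$. The keys, $(J,p,e)$, $\sigma$ and $r$ are independent.
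3. Put $t_0=s_0$ and $t_j=(-1)^{\langle r,s_j\rangle}$ for $j\ge1$. The state is drawn from $p+\sigma t_Je$.

Sending the single bit $s_0$ shows that this instance is $\eta$-learnable.

Given any profile, let $\beta_j=\mathbb E[t_j\mid r,m_1,\dots,m_k]$ and $\bar\beta_j=\mathbb E|\beta_j|$. Alice's posterior is $p+\sigma\beta_Je$. Write $g_{ij}$ for the value of $Q_j$ to player $i$. That player's payoff is
$$\rho\,\mathbb Eg_{i0}(|\beta_0|)+\frac{1-\rho}{k}\sum_{j=1}^k\mathbb Eg_{ij}(|\beta_j|).\tag{2}$$

On no question can Alice exceed her full-information utility. On $Q_0$ at confidence $\beta$, she gets at most $\frac12\mathbb E[V(p+\beta e)+V(p-\beta e)]$, which is convex in $\beta$. Therefore
$$\text{loss}\ \ge\ \rho\gamma(1-\bar\beta_0).\tag{3}$$

### 4.2 A Full Message Leaves No Room

The Bobs may use arbitrary encodings, so we must rule out a message that conveys $s_0$ along with nearly all of $s_i$. The first step below is the standard Parseval argument for inner products (cf. Goldreich and Levin, 1989).

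**Lemma 1 (No Spare Capacity).** *Let $s$ be uniform on $\mathbb F_2^B$, let $Z$ be a finite random variable independent of $s$, and let $m$ be a random element of $\{0,1\}^B$. Let $r$ be uniform on $\mathbb F_2^B\setminus\{0\}$ and independent of $(s,Z,m)$. Put $\bar\beta=\mathbb E\big|\mathbb E[(-1)^{\langle r,s\rangle}\mid r,m,Z]\big|$. Then there is a function $\psi$ such that*
$$\Pr[m\ne\psi(s,Z)]\le4(1-\bar\beta).$$

*Proof.* Let $q$ be the posterior of $s$ given $(m,Z)$, and let $\hat q(r)=\sum_sq(s)(-1)^{\langle r,s\rangle}$. By Parseval's identity and $\hat q(0)=1$,
$$\max_sq(s)\ge\sum_sq(s)^2\ge\mathbb E_{r\ne0}\,\hat q(r)^2\ge2\,\mathbb E_{r\neq0}|\hat q(r)|-1.$$
So the decoder that outputs the most likely $s$ errs with probability at most $2(1-\bar\beta)$.

Condition on $Z$, and let $\delta_Z$ be the conditional error probability. At most a $\delta_Z$ fraction of the keys have no preimage under the decoder. There are exactly as many messages as keys, so at most a $\delta_Z$ fraction have more than one preimage. Let $\psi(s,Z)$ be the preimage of $s$ whenever it is unique. Then $m=\psi(s,Z)$ except with probability $2\delta_Z$. Now average over $Z$. $\blacksquare$

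We will combine this with the following observation:
$$\text{if the messages equal a function of }(s_1,\dots,s_k)\text{ except with probability }\delta,\text{ then }\bar\beta_0\le2\delta.\tag{4}$$
Indeed, $\bar\beta_0=\mathbb E[s_0\,\mathrm{sign}(\beta_0)]$, and $s_0$ is uncorrelated with every function of $(s_1,\dots,s_k)$.

### 4.3 Equilibrium Analysis

**Lemma 2 (Crowding Out).** *Let $\kappa\in(0,1]$ and $\rho=\kappa/(128k)$.*

*(i) Suppose $Q_0$ is smooth and each $Q_i$ is a $\kappa$-lever for Bob $i$. Then the profile in which each Bob $i$ sends $s_i$ is a Nash equilibrium with loss at least $\rho\gamma$.*

*(ii) Suppose $k=2$, $u_A=(U_1+U_2)/2$ and $\alpha+2\eta\le\kappa/128$. Suppose also that $g_{ii}(1)-g_{ii}(\beta)\ge\kappa(1-\beta)-\eta$ for $i=1,2$ and all $\beta$. Then every CCE has loss at least $\rho\gamma/2$.*

*Proof.* (i) At this profile $\bar\beta_0=0$, so (3) gives the loss. Let Bob $i$ deviate. We still have $|\beta_j|=1$ for $j\notin\{0,i\}$. Apply Lemma 1 to $s_i$ and $m_i$, with $Z=(s_j)_{j\notin\{0,i\}}$. Together with (4), it gives $\bar\beta_0\le8(1-\bar\beta_i)$. By (2), his gain is at most
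$$\frac\rho2\,\bar\beta_0-\frac{\kappa}{2k}(1-\bar\beta_i)\le\Big(4\rho-\frac{\kappa}{2k}\Big)(1-\bar\beta_i)\le0.$$

(ii) Fix any profile. For $\{i,j\}=\{1,2\}$, let $\beta_j'$ and $\bar\beta_j'$ be the values of $\beta_j$ and $\bar\beta_j$ after Bob $i$ deviates to sending $s_i$. Put $X=(1-\bar\beta_1')+(1-\bar\beta_2')$.

By Lemma 1 with $Z=s_i$, the message $m_j$ equals a function of $(s_1,s_2)$ except with probability $4(1-\bar\beta_j')$. This is a property of Bob $j$'s rule alone, so it also holds at the original profile. There, (4) gives $\bar\beta_0\le8X$.

Next we add up the two Bobs' gains from their respective deviations. For $j=1,2$, let $c_j=\mathbb EV(p)$ under $Q_j$. Convexity of $V$ and the size bound give
$$c_j-\alpha\le g_{Aj}\le c_j+\eta.$$
Since $g_{1j}+g_{2j}=2g_{Aj}$, the two original payoffs on $Q_j$ sum to at most $2c_j+2\eta$. The two deviation payoffs on $Q_j$ sum to
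$$g_{jj}(1)+\mathbb E\big[2g_{Aj}(|\beta_j'|)-g_{jj}(|\beta_j'|)\big]\ \ge\ \kappa(1-\bar\beta_j')-\eta+2c_j-2\alpha.$$
So the total gain on $Q_j$ is at least $\kappa(1-\bar\beta_j')-\kappa/64$. The total gain on $Q_0$ is at least $-2$. By (2) and $\rho=\kappa/256$, the two gains sum to at least
$$\frac{1-\rho}{2}\,\kappa\Big(X-\frac1{32}\Big)-2\rho\ \ge\ \frac{1-\rho}{2}\,\kappa\Big(X-\frac1{16}\Big).$$
In a CCE this sum has nonpositive expectation. Hence $\mathbb EX\le1/16$ and $\mathbb E\bar\beta_0\le1/2$, and (3) completes the proof. $\blacksquare$

## 5 No Decision Rule Beats Quantal Response

We now give one market in which every rule with low regret provides strong levers. Let $|\mathcal A|\ge3$, and let the state be a pair $y=(v,\xi)$ of vectors in $\{\pm1\}^{\mathcal A}$. The *tug-of-war market* is
$$u_A(a,y)=\frac12+\frac{v_a}{4},\qquad U_1(a,y)=u_A(a,y)+\frac{\xi_a}4,\qquad U_2(a,y)=u_A(a,y)-\frac{\xi_a}{4}.$$
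It is exactly aligned, since $u_A=(U_1+U_2)/2$.

**Theorem 2 (Main Result: The Square Root Is Necessary).** *There is an absolute constant $c>0$ with the following property. In the tug-of-war market, for every decision rule $D$, every $\eta>0$ and every $B\ge1$, there is an $\eta$-learnable instance with $B$-bit messages in which every CCE has loss at least*
$$c\cdot\min\Big\{1,\sqrt{\eta\log|\mathcal A|}\Big\}.$$
*The instance can be chosen to have either one of these further properties:*

*(a) it has a pure Nash equilibrium;*

*(b) Alice's belief vector before she hears from the Bobs does not depend on $x_A$.*

**Remark.** Under the straightforward conversation rule of CGRRS, Alice opens by reporting her belief vector. In case (b) this report is a constant, so the bound applies to that protocol too. If $D$ is continuous, as quantal response is, then payoffs are continuous in the Bobs' rules, and a mixed equilibrium exists in case (b) by Glicksberg (1952).

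### 5.1 Accurate Rules Are Sensitive

**Lemma 3 (Sensitivity at a Finite Scale).** *Let $\ell\ge1$ be an integer with $2^{\ell+1}-1\le|\mathcal A|$, and let $\delta>0$. Suppose that $\bar D:[0,\delta\ell]^{\mathcal A}\to\Delta(\mathcal A)$ satisfies $\max_ax_a-\langle\bar D(x),x\rangle\le\delta\ell/6$ for all $x$. Then there are a set $T\subseteq\mathcal A$ and points $x$ and $x+\delta\mathbf 1_T$ of the cube such that*
$$\bar D(x+\delta\mathbf 1_T)(T)-\bar D(x)(T)\ge\tfrac1{12}.$$

*Proof.* Assign levels to the actions uniformly at random, with exactly $2^{\ell-j}$ actions at level $j$ for $j=1,\dots,\ell$. The remaining actions, of which there are at least $2^\ell$, have level $0$. Let $x^*_a$ be $\delta$ times the level of $a$. Let $T_1$ be the set of actions at odd levels, and $T_2$ the set at positive even levels.

At $x^*$, an action of level $0$ has regret $\delta\ell$. Hence $\bar D(x^*)(T_1)+\bar D(x^*)(T_2)\ge5/6$.

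The vector $x^i=x^*-\delta\mathbf 1_{T_i}$ merges each level in $T_i$ with the level below it, which is at least twice as large. Conditional on $x^i$, each action therefore belongs to $T_i$ with probability at most $1/3$. So $\mathbb E\,\bar D(x^i)(T_i)\le1/3$, and
$$\sum_{i=1,2}\mathbb E\big[\bar D(x^*)(T_i)-\bar D(x^i)(T_i)\big]\ge\tfrac56-\tfrac23=\tfrac16.$$
Some $i$ and some assignment of levels give the claim. $\blacksquare$

### 5.2 From Sensitivity to Equilibrium Loss

*Proof of Theorem 2.* **Parameters.** Let $\ell=\lfloor\log_2(|\mathcal A|+1)\rfloor-1$, so that $\ell\ge\frac12\ln|\mathcal A|$. Decreasing $\eta$ if necessary, assume that $L:=\sqrt{\eta\ell}\le1/200$. It suffices to prove a loss of $L/4096$. Set
$$n=\Big\lfloor\frac1{200L}\Big\rfloor,\qquad\delta=2n\eta,\qquad\alpha_0=\frac{\delta\ell}{12}=\frac{nL^2}6,\qquad\kappa=\frac1{100n}.$$
Then $\alpha_0\ge L/2400$ and $\kappa\ge2L$. Since $\eta\le nL^2$, we also have
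$$\alpha_0+2\eta\le\frac{13}{6}nL^2\le\frac{1}{18000n}\le\frac\kappa{128}.\tag{5}$$
If $\alpha>\alpha_0$, a trivial instance proves the theorem and has both properties. So assume $\alpha\le\alpha_0$.

**A sensitive point.** In case (a), let $W$ be uniform on $[0,\alpha_0]^{\mathcal A}$. In case (b), let $W=0$. Define
$$\bar D(x)=\mathbb E\,D(\tfrac12\mathbf 1+x+W),\qquad x\in[0,\delta\ell]^{\mathcal A}.$$
Since $\delta\ell+\alpha_0=13\alpha_0<1/16$, all of these arguments are belief vectors of posteriors. Hence $\bar D$ has regret at most $\alpha+\alpha_0\le\delta\ell/6$.

Apply Lemma 3 and cut the resulting segment into $n$ equal pieces. The midpoint $x^0$ of some piece satisfies
$$\bar D(x^0+\eta\mathbf 1_T)(T)-\bar D(x^0-\eta\mathbf 1_T)(T)\ge\frac1{12n}.\tag{6}$$

**The levers.** For $\theta\in[0,\eta]$, define $Q_1$ by drawing $W$ and letting $p\pm e$ be the product distributions with
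$$\mu(p\pm e)=\tfrac12\mathbf 1+x^0+W\pm\theta\mathbf 1_T,\qquad\mathbb E_{p\pm e}[\xi]=\pm\mathbf 1_T.$$
The answer to this question makes the actions in $T$ slightly better for Alice exactly when they are much better for Bob 1. Define $Q_2$ in the same way, with the sign of $\xi$ reversed. Both questions have size at most $\eta$.

For $t\in[0,\eta]$, let $\Psi(t)$ be Alice's expected utility at the belief vector $\frac12\mathbf 1+x^0+W\pm t\mathbf 1_T$, with a uniformly random sign. Let
$$G(t)=\tfrac18\big[\bar D(x^0+t\mathbf 1_T)(T)-\bar D(x^0-t\mathbf 1_T)(T)\big],\qquad\Phi=\Psi+G.$$
For $i=1,2$ we then have
$$g_{ii}(\beta)=\Psi(\beta\theta)+\beta G(\beta\theta)=\beta\,\Phi(\beta\theta)+(1-\beta)\Psi(\beta\theta).\tag{7}$$
As in the proof of Lemma 2, the values of $\Psi$ lie in an interval of length $\alpha+\eta$. By (6), $G(\eta)\ge1/(96n)$. Together with (5), this gives $\Phi(\eta)\ge\sup\Psi+\kappa$.

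In case (a), $\Phi$ is continuous, because it is built from convolutions of bounded Borel functions with the density of $W$. Let $\theta$ maximize $\Phi$. Then (7) gives
$$g_{ii}(\beta)\le\beta\Phi(\theta)+(1-\beta)(\Phi(\theta)-\kappa)=g_{ii}(1)-\kappa(1-\beta),$$
so $Q_i$ is a $\kappa$-lever for Bob $i$. In case (b), choose $\theta$ with $\Phi(\theta)\ge\max\{\Phi(\eta),\sup\Phi-\eta\}$. The same inequality then holds up to an additive $\eta$.

**The useful question.** Fix actions $a\ne b$. In case (a), let $Q_0$ be the uniform question along $(z,d)$, where $\mu(z\pm2d)=\frac12\mathbf 1\pm\frac14(\mathbf 1_b-\mathbf 1_a)$. Then $V(z+xd)=\frac12+|x|/8$, so $\gamma=1/16$.

In case (b), let $Q_0$ be deterministic, with $\mu(p\pm e)=\frac12\mathbf 1+x^0\pm\frac18(\mathbf 1_b-\mathbf 1_a)$. Since $x^0\in[0,\frac1{16}]^{\mathcal A}$, we have $\gamma\ge1/16$. All three questions have $\mu(p)=\frac12\mathbf 1+x^0$, which is property (b).

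In both cases, Lemma 2(ii) shows that every CCE has loss at least $\kappa\gamma/512\ge L/4096$. In case (a), Lemma 2(i) supplies a pure Nash equilibrium. $\blacksquare$

## 6 The Optimal Rate in Almost Every Market

The tug-of-war market was built to be hard. In this section we fix the market in advance. We first find levers wherever the Bobs care how Alice breaks a tie (Section 6.1), and then show that this is the typical situation (Section 6.2).

### 6.1 Ties Provide Levers

**Definition 5 (Stakes in a Tie).** A *simple tie* is a full-support posterior $z$ at which exactly two actions $a,b$ are optimal for Alice, with $u_A(a,\cdot)\ne u_A(b,\cdot)$. Bob $i$'s *stake* in the tie is $h_i=U_i(b,\cdot)-U_i(a,\cdot)$, and Alice's stake $h_A$ is defined likewise. Bob $i$ is *partial* if $h_i(z)\neq0$ at some simple tie. He has a *hidden interest* if $h_i\notin\mathcal S$ at some simple tie.

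**Theorem 3 (Lower Bounds for a Fixed Market).** *There is a constant $c>0$, depending only on the market, such that the following hold for every $\eta\in(0,1]$ and every decision rule $D$ with regret $\alpha$.*

*(a) If every Bob is partial, then $\mathrm{Loss}(D,\eta)\ge\max\{\alpha,\ c\min(1,\eta/\alpha)^2\}$.*

*(b) If every Bob has a hidden interest, then $\mathrm{Loss}(D,\eta)\ge\max\{\alpha,\ c\min(1,\eta/\alpha)\}$.*

*Here $\eta/0=\infty$. Both bounds hold at every fixed message length.*

The idea is to spread Alice's initial belief over a window around the tie that is much wider than $\alpha$. At that scale, every rule with regret $\alpha$ resembles exact best response.

*Proof.* Fix Bob $i$ and a simple tie $(z,a,b)$ that witnesses the hypothesis. The function $h_A$ is nonzero and has mean zero under $z$, so it is not constant. Hence there is a vector $d$ whose coordinates sum to zero and for which $h_A(d)>0$. Scale $d$ so that, for $|x|\le2$, the posterior $z+xd$ has full support and all actions other than $a,b$ are strictly suboptimal there. In particular, $\|\mu(d)\|_\infty\le1$.

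In case (a), put $\nu=0$. In case (b), choose $\nu\perp\mathcal S$ with $h_i(\nu)>0$, small enough that $z+xd\pm\nu\in\Delta(\mathcal Y)$ for $|x|\le2$. In both cases $\mu(\nu)=0$.

Fix an infinitely differentiable density $\varphi$ supported in $[-1,1]$, with $\varphi(0)>0$. In case (a), also require $\varphi'(0)h_i(z)<0$. For $L,\tau\in(0,1]$, let $Q_i$ be the question
$$p=z+L\omega d,\qquad e=L\tau d+\nu,\qquad\omega\sim\varphi.$$
It has size at most $L\tau$.

For $|x|\le2$, put $q(x)=D(\mu(z+Lxd))$, $F(x)=U_i(q(x),z+Lxd)$ and $H(x)=U_i(q(x),\nu)$. Because $\mu(\nu)=0$, a change of variables gives
$$g_{ii}(\beta)=\frac12\int F(x)\big[\varphi(x-\beta\tau)+\varphi(x+\beta\tau)\big]dx+\frac\beta2\int H(x)\big[\varphi(x-\beta\tau)-\varphi(x+\beta\tau)\big]dx.$$
Differentiating in $\beta$ and expanding $\varphi$, we obtain
$$g_{ii}'(\beta)=\beta\tau^2\Big(\int F\varphi''+O(\tau)\Big)-2\beta\tau\Big(\int H\varphi'+O(\tau)\Big).\tag{8}$$
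The implied constants do not depend on $D$, $L$ or $\beta$. In case (a), the entire second term is absent.

For $0<|x|\le1$, Alice's optimal action at $z+Lxd$ is $b$ if $x>0$ and $a$ if $x<0$. Every other action is worse by at least $c_1L|x|$, for a constant $c_1>0$. So $q(x)$ puts probability at most $\min\{1,\alpha/(c_1L|x|)\}$ on the other actions. As $L$ and $\alpha/L$ tend to zero, we therefore have
$$F\to U_i(a,z)+h_i(z)\mathbf 1[x>0],\qquad H\to U_i(a,\nu)+h_i(\nu)\mathbf 1[x>0]$$
in $L^1[-1,1]$, uniformly over $D$. It follows that
$$\int F\varphi''\to-h_i(z)\varphi'(0),\qquad\int H\varphi'\to-h_i(\nu)\varphi(0).$$

By (8), there are constants $c_2,c_3\in(0,1)$, which we may take to be the same for all Bobs, with the following property. Whenever $L$, $\tau$ and $\alpha/L$ are all at most $c_2$, we have $g_{ii}'(\beta)\ge2\kappa\beta$, where $\kappa=c_3\tau^2$ in case (a) and $\kappa=c_3\tau$ in case (b). Integrating gives
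$$g_{ii}(1)-g_{ii}(\beta)\ge\kappa(1-\beta^2)\ge\kappa(1-\beta),$$
so $Q_i$ is a $\kappa$-lever for Bob $i$.

If $\alpha>c_2^2$, the theorem follows from (1). Otherwise, take
$$L=\max\{\alpha/c_2,\ c_2\eta\},\qquad\tau=\min\{c_2,\ \eta/L\}.$$
These choices meet the three requirements above. They also satisfy $L\tau\le\eta$ and $\tau\ge c_2\min(1,\eta/\alpha)$.

Let $Q_0$ be the uniform question along Bob 1's pair $(z,d)$. We have $V(z+xd)=u_A(a,z+xd)+h_A(d)\max(x,0)$, so its worth is $h_A(d)/4$. Lemma 2(i) now gives a Nash equilibrium with loss at least $\kappa h_A(d)/(512k)$. Combining this with (1) proves the theorem. $\blacksquare$

### 6.2 Two Exponents

**Corollary 1.** *Fix $k\ge2$, positive weights $w_i$ that sum to one, and $|\mathcal A|,|\mathcal Y|\ge2$. Let $u_A=\sum_iw_iU_i$. For Lebesgue-almost every $(U_1,\dots,U_k)$, either one action is optimal for Alice in every state, or as $\eta\to0$,*
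$$\inf_D\mathrm{Loss}(D,\eta)=\begin{cases}\Theta(\eta^{2/3})&\text{if }|\mathcal Y|\le|\mathcal A|+1,\\ \Theta(\eta^{1/2})&\text{if }|\mathcal Y|\ge|\mathcal A|+2.\end{cases}$$
*Under the second alternative, quantal response attains the optimal rate, and exact best response has $\mathrm{Loss}(D,\eta)=\Theta(1)$.*

*Proof.* Draw the Bobs' utilities uniformly at random. For each $i$, the pair $(u_A,U_i)$ has a density. So almost surely, for all $i$ and all actions $a\ne b$ with stakes $h_A$ and $h_i$:

- $\dim\mathcal S=\min\{|\mathcal A|+1,|\mathcal Y|\}$;
- $h_A$ is linearly independent of $h_i$, and of $u_A(a',\cdot)-u_A(a,\cdot)$ for each third action $a'$;
- $h_i\notin\mathcal S$, unless $\mathcal S=\mathbb R^{\mathcal Y}$.

Suppose no action is optimal in every state. Then $V$ is not linear, so the best-response regions of two actions $a,b$ share a facet that meets the interior of $\Delta(\mathcal Y)$. This facet spans the hyperplane $h_A^\perp$. By the second property, a generic point $z$ of the facet is a simple tie with $h_i(z)\ne0$ for all $i$. Thus every Bob is partial.

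If $|\mathcal Y|\le|\mathcal A|+1$, then $\mathcal S=\mathbb R^{\mathcal Y}$ and the market is legible. Otherwise, every Bob has a hidden interest. In each case Theorem 1 gives the upper bound, and minimizing the bound of Theorem 3 over $\alpha$ gives the lower bound. For best response, take $\alpha=0$ in Theorem 3(a). $\blacksquare$

## 7 Discussion and Conclusion

Our results locate the limits of the guarantees of CGRRS. The exact learning assumption behind their first theorem cannot be replaced by an approximate one: in almost every nontrivial aligned market, the worst-case loss of a best-responding Alice jumps from zero at $\eta=0$ to a constant at any $\eta>0$. Their remedy, quantal response, is optimal up to a constant factor among all rules based on her belief vector. It also performs better than was known when the market is legible.

The results also separate their two protocols. If Alice listens only to the best Bob, Theorem 6 of CGRRS bounds her loss by $\eta$ in every Nash equilibrium of an $\eta$-learnable instance of an exactly aligned market. If she listens to everyone and acts on her resulting beliefs, she can lose order $\sqrt\eta$, whichever rule she uses. A commitment to ignore some of the agents thus achieves something that no smoothing of her decisions can.

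Our lower bounds have three limitations. First, they concern one round in which Alice does not query the Bobs strategically. An Alice who could say which question she faces would call for a different construction. Second, the exponent $1/2$ relies on $D$ seeing only the belief vector, although the proof of Theorem 3(a) applies unchanged to rules that see the whole posterior. Third, the constant in Theorem 3 carries a factor of $1/k$. We leave open whether a large and diverse market really reduces the cost of steering at that rate.
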